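\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The threshold for two-point concentration of the $j$-independence numbers of random hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $k\ge2$ and $1\le j\le k-1$, and let $pn^{k-1}\to\infty$. We prove that the $j$-independence number of the random $k$-uniform hypergraph $H(n,k,p)$ is concentrated on two consecutive values if and only if $p=\omega\bigl(n^{-k+\frac{2(j+1)}{j+2}}\log^{\frac2{j+2}}n\bigr)$. For the weak independence number ($j=k-1$) this sharpens a theorem of Vakhrushev to the exact threshold, and for $j\le k-2$ it proves his conjecture. Below the threshold we obtain a central limit theorem with an explicit variance, and at the threshold a rounded normal law. In the model with exactly $m$ edges, two-point concentration holds already for $m\ge n^{\frac{3j+2}{2j+2}+\eps}$, and this exponent cannot be lowered.

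Bibliography: 16 titles.
\end{abstract}

\section{Introduction}
This paper concerns the fluctuations of the independence numbers of random hypergraphs whose average degree tends to infinity.

\subsection{Necessary definitions}
Let $H$ be a $k$-uniform hypergraph on $[n]=\{1,\dots,n\}$. A vertex set is \emph{$j$-independent} if no edge has more than $j$ vertices in it, and $\alpha_j(H)$ is the largest size of such a set. The numbers $\alpha_{k-1}$ and $\alpha_1$ are the \emph{weak} and the \emph{strong} independence numbers.

Put $N=\binom nk$. The binomial random hypergraph $H(n,k,p)$ contains each $k$-set independently with probability $p$. The uniform random hypergraph $H(n,k,m)$ has a uniformly chosen set of $m$ distinct edges. An integer random variable is \emph{concentrated on $w$ values} if it lies in a deterministic set of $w$ consecutive integers a.a.s., that is, with probability tending to $1$.

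The integers $k\ge2$ and $1\le j\le k-1$ are fixed throughout, $n\to\infty$, and logarithms are natural. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. The letter $c$ denotes positive constants.

\subsection{Background}
For graphs and constant $p$, two-point concentration of the independence number goes back to B.~Bollob\'as and P.~Erd\H{o}s~\cite{BE} and D.~Matula~\cite{Mat}. A.~Frieze~\cite{Fri} located $\alpha(G(n,p))$ to within $o(1/p)$ when $p\to0$ and $np\to\infty$. T.~Bohman and J.~Hofstad proved two-point concentration first for $p>n^{-2/3+\eps}$~\cite{BH1} and then for $p=\omega((\log n/n)^{2/3})$~\cite{BH2}. The second paper also shows that this threshold is the right one, and that $\alpha(G(n,m))$ is concentrated on two values for $m>n^{5/4+\eps}$. Recently Y.~Chen and X.~Guo~\cite{CG} bounded all point probabilities of $\alpha(G(n,p))$ by $O(np^{3/2}/\log n)$ for $p=n^{-1+\gamma}$ with fixed $0<\gamma<1/3$.

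For hypergraphs, the first-order asymptotics of $\alpha_j$ is due to M.~Krivelevich and B.~Sudakov~\cite{KS}. I.~Denisov and D.~Shabanov~\cite{DS} proved two-point concentration of $\alpha_{k-1}$ for constant $p$, and of $\alpha_j$ for $p$ between $\Omega(n^{j+1-k})$ and $o(n^{j+1-k}\log n)$. The closest work to ours is that of S.~Vakhrushev~\cite{Vak}. He proved that $\alpha_{k-1}(H(n,k,p))$ is concentrated on two values when
\[
p\ge n^{-\frac{(k-1)k}{k+1}+\eps},
\]
and conjectured the same for $\alpha_j$, $1\le j\le k-2$, when $p\ge n^{-k+\frac{2(j+1)}{j+2}+\eps}$. Adapting an argument of A.~Sah and M.~Sawhney (see~\cite{BH1}), he showed that these exponents cannot be lowered. That argument gives non-concentration at some unspecified edge probability in $[p,2p]$, and says nothing about a given sequence $p(n)$.

\section{New results}
\subsection{Statement of the main theorems}
Put $d=pN/n$ and
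\[
p_*=n^{-k+\frac{2(j+1)}{j+2}}\log^{\frac2{j+2}}n,\qquad
\sigma=\frac1j\sqrt{\frac nd}\left(\frac{\log d}{j\binom k{j+1}d}\right)^{1/j}.
\]
For $d\to\infty$ we have $\sigma\to0$ exactly when $p=\omega(p_*)$, and $\sigma\to\infty$ exactly when $p=o(p_*)$.

\begin{theorem}\label{th:main}
Let $p=\omega(n^{1-k})$. If $p=\omega(p_*)$, then $\alpha_j(H(n,k,p))$ is concentrated on two values. Otherwise it is not concentrated on any bounded number of values.
\end{theorem}

For $j=k-1$ the threshold is $p_*=n^{-\frac{(k-1)k}{k+1}}\log^{\frac2{k+1}}n$, so the main theorem of~\cite{Vak} becomes a necessary and sufficient condition. For $j\le k-2$ we obtain the conjecture of~\cite{Vak} in a sharp form. We also find the limit law when concentration fails. Let $\xi$ be a standard normal variable.

\begin{theorem}\label{th:limit}
Write $\alpha_j=\alpha_j(H(n,k,p))$.
\begin{enumerate}
\item[(i)] If $p=\omega(n^{1-k})$ and $p=o(p_*)$, then $\Var\alpha_j\sim\sigma^2$ and $(\alpha_j-\E\alpha_j)/\sigma\to\xi$ in distribution.
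\item[(ii)] If $p\ge n^{-k+\frac{3j+2}{2j+2}+\eps}$ for a fixed $\eps>0$ and $p=O(p_*)$, then for some real sequence $a=a(n)$ the total variation distance between $\alpha_j$ and $\lfloor a+\sigma\xi\rfloor$ tends to $0$.
\end{enumerate}
\end{theorem}

These fluctuations come from the number of edges. Once that number is fixed, concentration persists at much smaller densities.

\begin{theorem}\label{th:uniform}
(i) If $n^{\frac{3j+2}{2j+2}+\eps}\le m\le N$ for a fixed $\eps>0$, then $\alpha_j(H(n,k,m))$ is concentrated on two values.

(ii) If $m=\omega(n)$ and $m=o\bigl(n^{\frac{3j+2}{2j+2}}\log n\bigr)$, then it is not concentrated on any bounded number of values.
\end{theorem}

Our interest is in $k\ge3$, but the proofs include graphs. For $k=2$, the first assertion of Theorem~\ref{th:main} and Theorem~\ref{th:uniform}(i) are due to~\cite{BH2}.

\subsection{Proof technology}
The proofs in~\cite{BH1,Vak} compute the second moment of the number of augmented independent sets up to a factor $1+o(1)$. In the sparse range we use only rough moment estimates. We add edges one at a time, show that the times at which $\alpha_j$ drops are almost equally spaced, and bound the variance of $\alpha_j$ at a fixed time.

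Two structural facts are needed. First, two nearly maximum independent sets are almost disjoint or almost equal. For graphs such overlap gaps appear in the works of A.~Coja-Oghlan and C.~Efthymiou~\cite{CE} and D.~Gamarnik and M.~Sudan~\cite{GS}. Second, the maximum sets close to a given one share a large core. For graphs, cores were used by J.~Ding, A.~Sly and N.~Sun~\cite{DSS} and in~\cite{CG}. We need a hypergraph version that survives the deletion of a few edges.

These facts imply that resampling a tiny fraction of the edges changes the maximum independent set almost completely. We turn this into a variance bound, in the spirit of S.~Chatterjee's link between chaos and superconcentration~\cite{Cha}. The tool is the orthogonal decomposition, whose use for random graphs was developed by S.~Janson~\cite{Jan}. By symmetry, its low levels are controlled by pairs of intersecting edges, and this gives the gain we need.

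\section{Structure of the proof}
From now on ``independent'' means $j$-independent, and $\alpha=\alpha_j$. Let $e_1,e_2,\dots$ be i.i.d.\ uniform $k$-subsets of $[n]$, and let $G_m=(e_1,\dots,e_m)$. Edges are counted with multiplicity. Put $\Pi_m=G_M$, where $M$ is a Poisson variable of mean $m$, independent of the edges. For $m=-N\log(1-p)$, the distinct edges of $\Pi_m$ form $H(n,k,p)$.

A $k$-set \emph{hits} $S$ if it has at least $j+1$ vertices in $S$. Let $K(S)$ be the family of such $k$-sets, and let $\nu$ be the uniform probability measure on $k$-sets. Put $q_t=\nu(K(S))$ for $|S|=t$. The expected number of independent $t$-sets in $\Pi_m$ is
\[
\mu_t=\binom nt e^{-mq_t}.
\]
Most of the work concerns integer sequences $m$ in the \emph{sparse range}
\begin{equation}\label{range}
m=\omega(n),\qquad m=O(n^{1+5j/6}).
\end{equation}
Let $s$ be the largest $t$ with $\mu_t\ge1$. Fix $\delta\in(0,1/4]$ and put
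\begin{gather*}
x=s/n,\qquad L=\log(1/x),\qquad q=q_s,\qquad g=jL/q,\\
\kappa=x^{1-\delta}+s^{-2/5},\qquad \Psi=sL^2\kappa^{2j+1}.
\end{gather*}
The two main technical results are the following.

\begin{theorem}\label{th:var}
Assume~\eqref{range}. Uniformly over nondecreasing $1$-Lipschitz functions $\phi:\{0,\dots,n\}\to[0,n]$, the function $f=\phi\circ\alpha$ satisfies
\[
\Var f(G_m)\le O\left(\frac{\E f(G_{m-1})-\E f(G_m)}{q}+\Psi\right)+o(1).
\]
In particular, $\Var\alpha(G_m)=O(1+\Psi)$.
\end{theorem}

\begin{theorem}\label{th:spacing}
Assume~\eqref{range} and fix $\eps\in(0,1/2)$.
\begin{enumerate}
\item[(a)] If $\ell\ge(1+\eps)g$, then a.a.s.\ $\alpha(G_{m+\ell})<\alpha(G_m)$.
\item[(b)] If $0\le\ell\le(1-\eps)g$, then $\E\bigl(\alpha(G_m)-\alpha(G_{m+\ell})-1\bigr)_+\to0$.
\end{enumerate}
\end{theorem}

By~\eqref{asym} below, replacing $m$ by $(1+o(1))m$ changes each parameter by a factor $1+o(1)$. Since the theorems hold for every sequence in~\eqref{range}, they hold uniformly on any window of length $o(m)$ around $m$.

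\medskip
\textbf{Organization of the paper.} Section~\ref{sc:prelim} contains the moment estimates, and Section~\ref{sc:core} constructs the cores. Theorems~\ref{th:var} and~\ref{th:spacing} are proved in Sections~\ref{sc:var} and~\ref{sc:spacing}. Section~\ref{sc:dense} treats dense hypergraphs. The main theorems are deduced in Sections~\ref{sc:binomial} and~\ref{sc:uniform}.

\section{Preliminary calculations}\label{sc:prelim}
\subsection{Asymptotic relations}
For $t\ge j+1$ we have $q_t=\Theta((t/n)^{j+1})$. If also $t=o(n)$, then
\begin{equation}\label{qt}
Nq_t=\bigl(1+O(\tfrac tn)\bigr)\binom t{j+1}\binom n{k-j-1},\qquad
N(q_{t+1}-q_t)=\binom tj\binom{n-t-1}{k-j-1}.
\end{equation}
For such $t$ and two $t$-sets with $|S\cap T|=yt$,
\begin{equation}\label{joint}
\nu(K(S)\cap K(T))\le q_t\left(y^2+O\bigl(\tfrac tn(\tfrac tn+y)\bigr)\right).
\end{equation}
Indeed, the $k$-sets hitting $S\cap T$ have measure at most $(1+O(t/n))y^{j+1}q_t$. Any other $k$-set hitting both has $b\le j$ vertices in $S\cap T$ and at least $j+1-b$ in each of $S\setminus T$ and $T\setminus S$. These have measure $O(q_ty^b(t/n)^{j+1-b})$.

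Until the end of Section~\ref{sc:spacing} we assume~\eqref{range}. The bound $\mu_t\le2^ne^{-mq_t}$ gives $s=o(n)$. Also $s\to\infty$, because $mq_t\to0$ for bounded $t$. Now $\mu_s\ge1>\mu_{s+1}$ and~\eqref{qt} give
\begin{equation}\label{asym}
mq\sim sL,\qquad q\sim\binom k{j+1}x^{j+1},\qquad
x^j\sim\frac{\log(m/n)}{j\binom k{j+1}\,m/n}.
\end{equation}
Hence $s\ge n^{1/6}$ for large $n$, $L\to\infty$, and $g\sim jm/s$. Moreover $\kappa L^A\to0$ for every fixed $A$. For $t\sim s$,
\begin{equation}\label{ratio}
m(q_{t+1}-q_t)\sim(j+1)L,\qquad \mu_{t+1}/\mu_t=x^{j+o(1)}.
\end{equation}

Suppose that $|S|,|T|\le2s$ and $|S\cap T|\le2\kappa s$. Let $e$ be a uniform $k$-set, or a uniform $(k-1)$-set avoiding a given vertex. Splitting according to $|e\cap S\cap T|$ as above and using $x\le\kappa$, we get, for $1\le a\le k$,
\begin{equation}\label{far}
\PP(|e\cap S|\ge a,\ |e\cap T|\ge a)=O((x\kappa)^a).
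\end{equation}
We also use the bound $\PP(X\ge b)\le(e\,\E X/b)^b$ for Poisson variables $X$. Finally, put
\[
\Delta=\lceil\kappa s/L^2\rceil,\qquad \rho=\lceil s/L^3\rceil,\qquad y_0=x^{1-\delta/2}.
\]
Then $\kappa s=o(\rho)$, and~\eqref{ratio} gives
\begin{equation}\label{few}
\mu_t\le e^{O(\Delta L)}=e^{o(\kappa s)}\qquad\text{for }|t-s|\le2\Delta.
\end{equation}

\subsection{Pairs of independent sets}
The expected number of ordered pairs of independent $t$-sets of $\Pi_m$ with $|S\cap T|=i$ is $\mu_t^2w_i$, where
\begin{equation}\label{wi}
w_i=\binom ti\binom{n-t}{t-i}\binom nt^{-1}e^{m\nu(K(S)\cap K(T))}.
\end{equation}
We write $y=i/t$, $r=t-i$ and $z=r/t$.

\begin{lemma}\label{lm:pairs}
Uniformly for $s-2\Delta\le t\le s$:
\begin{enumerate}
\item[(a)] $\sum_{i\le y_0t}w_i\le\exp(O(sLy_0^2))$;
\item[(b)] $w_i\le e^{-i}$ if $y_0\le y\le1-L^{-1/2}$;
\item[(c)] $\mu_tw_i\le(x^{j-o(1)}z^{-2})^r$ if $0<z\le L^{-1/2}$.
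\end{enumerate}
\end{lemma}
\begin{proof}
Since $\mu_t\ge1$, we have $mq_t\le t(L+2)$. Part (a) follows from~\eqref{joint}, because the hypergeometric factors in~\eqref{wi} sum to $1$.

In (b), the hypergeometric factor is at most $\binom ti x^i\le(ex/y)^i$, and~\eqref{joint} bounds the exponent in~\eqref{wi} by $i(Ly+3)$. Thus $\log w_i\le i(\log(x/y)+Ly+4)$. The bracket is convex in $y$ and tends to $-\infty$ at both ends of the range.

For (c), write $\mu_tw_i=\binom tr\binom{n-t}re^{-m\nu(K(T)\setminus K(S))}$. Consider the $k$-sets with $j$ vertices in $S\cap T$, one in $T\setminus S$ and the others outside $S\cup T$. They show that $m\nu(K(T)\setminus K(S))\ge(j+1-o(1))Lr$. The product of the two binomial coefficients is $(O(x^{-1}z^{-2}))^r$.
\end{proof}

\subsection{Locating the independence number}
As in~\cite{Fri}, we combine a weak second moment bound with a martingale inequality.

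\begin{lemma}\label{lm:location}
W.o.p.\ $|\alpha(\Pi_m)-s|\le\Delta$.
\end{lemma}
\begin{proof}
The upper bound follows from $\mu_{s+\Delta+1}\le e^{-\Delta}$. For the lower bound put $t=s-\lfloor\Delta/2\rfloor$, so that $\mu_t\ge e^\Delta$. Call $v\notin S$ \emph{free} for $S$ if $S\cup\{v\}$ is independent. Let $X$ count the independent $t$-sets with at most $tx^{1-\delta/4}$ free vertices. Given that $S$ is independent, the expected number of free vertices is at most $nx^{j+1-o(1)}\le tx^{1-o(1)}$ by~\eqref{ratio}. Hence $\E X\ge\mu_t/2$.

Consider a pair $S,T$ counted by $X^2$ with $y_0\le z\le L^{-1/2}$. All but $o(r)$ vertices of $S\setminus T$ are not free for $T$. Each of them lies in an edge with $j$ vertices in $T$. Since $S$ is independent, this edge meets $T\setminus S$ and has at most $j$ vertices in $S$. So at least $(1-o(1))r/j$ edges contain a vertex of $S\setminus T$, a vertex of $T\setminus S$ and $j-1$ further vertices of $T$.

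Given that $S$ and $T$ are independent, the number of such edges is Poisson with mean $O(mr^2t^{j-1}n^{-j-1})=O(rLz)$. The requirement therefore has probability at most $(x^{-o(1)}z^{1/j})^r$. By Lemma~\ref{lm:pairs}(c), this value of $r$ contributes at most
\[
\mu_t\bigl(x^{j-o(1)}z^{-2+1/j}\bigr)^r\le\mu_t
\]
to $\E X^2$, because $j-(2-1/j)(1-\delta/2)\ge\delta/2$.

A value of $r$ with $z<y_0$ contributes at most $\mu_t\binom tr\binom nr\le\mu_te^{O(sLy_0)}\le\mu_t^2$, since $sLy_0=o(\Delta)$. Lemma~\ref{lm:pairs}(a),(b) covers the other overlaps. Therefore
\begin{equation}\label{weak}
\PP(\alpha(\Pi_m)\ge t)\ge\frac{(\E X)^2}{\E X^2}\ge\exp\bigl(-O(sLy_0^2+\log n)\bigr).
\end{equation}

Let $Z=\min(\alpha,2s)$. A new edge lowers $Z$ by at most $k$, and only if it hits a fixed independent set of size $Z$. Take $J$ slots, each of which independently holds a uniform edge with probability $m/J$. As $J\to\infty$ this model converges in law to $\Pi_m$. Expose the slots in turn, and compare $Z$ with its value when the current slot is emptied. The Doob martingale of $Z$ has increments at most $k$ in absolute value, and each conditional variance is at most $k^2q_{2s}m/J$.

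Freedman's inequality~\cite{Fre} says that a martingale with such increments and total conditional variance at most $v$ deviates by $a$ with probability at most $2\exp(-a^2/(2v+2ka))$. Here $v=O(sL)$, so in $\Pi_m$
\[
\PP(|Z-\E Z|\ge\Delta/4)\le2\exp(-cs\kappa^2/L^5).
\]
We have $s\kappa^2/L^5=\omega(sLy_0^2+\log n)$. Comparison with~\eqref{weak} gives $\E Z\ge t-\Delta/4$, and then $Z\ge s-\Delta$ w.o.p.
\end{proof}

\subsection{The overlap gap}
A hypergraph has the \emph{gap property} if all independent sets $S,T$ with sizes in $[s-2\Delta,s+2\Delta]$ satisfy
\[
|S\cap T|\le\kappa s\qquad\text{or}\qquad|S\setminus T|\le\rho.
\]
Adding edges preserves this property.

\begin{lemma}\label{lm:gap}
Let $m^-=m-\lceil3q^{-1}\log^2n\rceil$. W.o.p.\ $G_{m^-}$ has the gap property.
\end{lemma}
\begin{proof}
A violating pair contains two independent sets of size $t=s-2\Delta$ with $i\ge\kappa s/2$ and $r\ge\rho/2$. For these overlaps Lemma~\ref{lm:pairs}(b),(c) gives $w_i\le e^{-\kappa s/2}$. By~\eqref{few}, the expected number of such pairs in $\Pi_m$ is at most $e^{-\kappa s/3}$. Passing to $\Pi_{m^-}$ multiplies it by at most $e^{O(\log^2n)}$. Conditioning on exactly $m^-$ edges costs a polynomial factor. Since $\kappa s\ge n^{1/10}$, the lemma follows.
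\end{proof}

\section{Cores and resampling}\label{sc:core}
Let $S$ be independent. An edge \emph{blocks} a vertex $v\notin S$ if it contains $v$ and exactly $j$ vertices of $S$. Put $h=\lceil\sqrt L\rceil$.

\begin{definition}
A core pair for $S$ consists of sets $C\subseteq S\subseteq U$ such that:
\begin{enumerate}
\item[(C1)] $O(L\rho)$ edges hit $U$, none of them meets $C$, and $|S\setminus C|=O(L\rho)$;
\item[(C2)] every vertex outside $U$ is blocked by $O(L)$ edges;
\item[(C3)] for every $R\subseteq C$ with $|R|\le\rho$, at most $|R|/3$ vertices outside $U$ have fewer than $h$ blocking edges $e$ with $e\cap S\subseteq C\setminus R$.
\end{enumerate}
The implied constants depend only on $k$. We call $C$ the core.
\end{definition}

\begin{lemma}\label{lm:core}
W.o.p.\ every independent set $S$ of $\Pi_m$ with $\bigl||S|-s\bigr|\le\Delta$ has a core pair.
\end{lemma}
\begin{proof}
For $W\subseteq[n]\setminus S$, let $\Gamma(W)$ consist of the edges hitting $S\cup W$. Let $B(W)$ be the set of vertices of $S$ covered by these edges, and put
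\[
\operatorname{ex}(W)=\sum_{v\in S}\bigl(\deg_{\Gamma(W)}v-1\bigr)_+.
\]
We first show that w.o.p.\ the following hold for all $S$ as in the lemma and all $W$ of size $w\in[\rho,6\rho]$:
\begin{enumerate}
\item[(P1)] $|\Gamma(W)|\le10kLw$;
\item[(P2)] $\operatorname{ex}(W)\le Lw/40$;
\item[(P3)] for every $W^+\subseteq W$ with $|W^+|\ge0.8w$, at least $Lw/20$ edges block a vertex of $W^+$ and contain no other vertex of $W$.
\end{enumerate}
Fix $S$ and $W$, and condition on $S$ being independent. By~\eqref{ratio}, $|\Gamma(W)|$ is Poisson with mean $(j+1+o(1))Lw$. So (P1) fails with probability at most $e^{-10kLw}$.

Given the traces $e\setminus S$ of the edges of $\Gamma(W)$, the sets $e\cap S$ are independent uniform subsets of $S$ of prescribed sizes. If (P1) holds, they have $O(Lw)$ vertices in total. Reveal these one by one. Each repeats an earlier vertex with conditional probability $O(L\rho/s)=o(1)$. So the probability that (P1) holds and (P2) fails is at most $2^{O(Lw)}(o(1))^{Lw/40}=e^{-\omega(Lw)}$.

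For a given $W^+$, the count $X$ in (P3) is Poisson with mean at least $1.5Lw$. Thus $\PP(X<Lw/20)\le e^{3Lw/20}\E e^{-3X}\le e^{-1.27Lw}$. There are at most $2^w$ sets $W^+$.

Altogether the failure probability is at most $e^{-1.2Lw}$. There are $\binom nw\le e^{(1+o(1))Lw}$ sets $W$. By~\eqref{few}, the expected number of sets $S$ is $e^{o(\rho)}$. A union bound proves (P1)--(P3).

Now let $W_0$ consist of the $\rho$ vertices with the most blocking edges. These edges belong to $\Gamma(W_0)$, and each blocks at most $k$ vertices. By (P1), every vertex outside $S\cup W_0$ has at most $10k^2L$ blocking edges.

Start with $W=W_0$, and put $U=S\cup W$ and $C=S\setminus B(W)$. If (C3) fails for some $R$, add to $W$ a set $W'$ of $\lfloor|R|/3\rfloor+1$ offending vertices, update $U$ and $C$, and repeat. Suppose that $|W|$ reaches $5\rho$. Stop at that moment, when $w=|W|\le6\rho$, and mark the edges counted by (P3) for $W^+=W\setminus W_0$.

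A marked edge enters $\Gamma$ exactly when its vertex in $W^+$ is added. Among the marked edges entering at one step, all but at most $h|W'|$ meet $R$ or the previous set $B(W)$. Each such edge raises $\operatorname{ex}$, except possibly the first edge through each vertex of $R$. Since $|R|\le3|W'|$, the final set satisfies
\[
\operatorname{ex}(W)\ge Lw/20-(h+3)w,
\]
which contradicts (P2). So the process ends with $|W|<5\rho$. Then (C2) and (C3) hold, and (P1) gives (C1).
\end{proof}

Call a hypergraph $G$ \emph{typical} if $|\alpha(G)-s|\le\Delta$, it has the gap property, and every maximum independent set has a core pair. We fix one such pair for each set, and note that $|C|\sim s$. Conditioning on the number of edges of $\Pi_m$ shows that $G_{m-2}$, $G_{m-1}$ and $G_m$ are typical w.o.p.

\begin{lemma}\label{lm:rigid}
Let $S$ be a maximum independent set of $G$ with a core pair $(C,U)$. Delete some edges, of which $a$ hit $U$, so that each vertex outside $U$ loses fewer than $h$ blocking edges. If $T$ is independent after the deletion and $|S\setminus T|\le\rho$, then
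\begin{equation}\label{rigid}
|T|\le|S|+ka-\tfrac23|C\setminus T|.
\end{equation}
Moreover, let $T$ be independent in $G$ itself, with $|S\setminus T|\le\rho$.
\begin{enumerate}
\item[(a)] If $|T|=|S|$, then $C\subseteq T$.
\item[(b)] If $|T|=|S|-1$ and $v\in C\setminus T$, then $T\cup\{v\}$ is independent.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $R=C\setminus T$. An edge $e$ that blocks a vertex of $T\setminus U$ and has $e\cap S\subseteq C\setminus R$ hits $T$, so it was deleted. By (C3), $|T\setminus U|\le|R|/3$. An edge of $G$ hitting $(T\cap U)\cup C$ avoids $C$ by (C1). It therefore hits $T$, and is one of the $a$ deleted edges hitting $U$. Removing the vertices of these edges from $(T\cap U)\cup C$ leaves an independent set of $G$. So $|T\cap U|+|R|-ka\le|S|$, which proves~\eqref{rigid} and (a). In (b) we get $R=\{v\}$ and $T\subseteq U$. Thus $T\cup\{v\}=(T\cap U)\cup C$, and this set is independent.
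\end{proof}

Order the vertex sets by $\sum_{v\in S}2^v$, and let $S(G)$ be the first maximum independent set of $G$. Let $G^\eta$ be obtained from $G$ by replacing each edge, independently with probability $\eta$, by a fresh uniform edge. Put $\eta_0=\log^2n/(mq)$.

\begin{lemma}\label{lm:chaos}
Let $G$ be $G_{m-1}$ or $G_{m-2}$, let $0\le\eta\le\eta_0$, and put $S=S(G)$, $T=S(G^\eta)$. For every function $\psi$ with values in $[0,k]$,
\[
\E\bigl[\psi(G)\ind\{|T|\ge|S|,\ |S\cap T|>\kappa s\}\bigr]\le2e^{-c\eta mq}\,\E\psi(G)+n^{-\omega(1)}.
\]
For $\eta=\eta_0$, w.o.p.\ $|S\cap T|\le\kappa s$.
\end{lemma}
\begin{proof}
W.o.p.\ both hypergraphs are typical, at least $m^-$ edges are retained, and the retained edges have the gap property. Then $|S\cap T|>\kappa s$ implies $|S\setminus T|\le\rho$.

Fix a typical $G$, let $(C,U)$ be the core pair of $S$, and put $b=\eta mq\le\log^2n$. By (C2), the probability that some vertex outside $U$ loses $h$ blocking edges is at most $n(O(L\eta_0))^h=n^{-\omega(1)}$. The number $a$ of replaced edges hitting $U$ is binomial with mean $O(\eta L\rho)=o(b)$. Markov's inequality for $e^a$ gives $\PP(a>b/(6k))\le e^{-cb}$.

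Go through the positions of the edges. Select a fresh edge if it hits $C$ and is disjoint from those already selected. While fewer than $\log^2n$ edges are selected, each position succeeds with conditional probability at least $\eta q/2$. By the Chernoff bound, more than $b/4$ edges are selected, except with probability $e^{-cb}$. Each of them contains a vertex of $C\setminus T$.

Outside these exceptional events, $|S\setminus T|\le\rho$ and~\eqref{rigid} imply $|T|<|S|$. This proves the inequality. The last assertion follows by taking $\psi=1$, since the pair $(G,G^\eta)$ is exchangeable.
\end{proof}

\section{Variance bound: proof of Theorem~\ref{th:var}}\label{sc:var}
We use the Hoeffding decomposition (see~\cite[Section 8.3]{OD}). A function $u$ of independent coordinates is a sum of orthogonal terms $u_A$, where $u_A$ depends only on the coordinates in $A$ and has mean zero in each of them. Moreover,
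\begin{equation}\label{noise}
\E[u(G)u(G^\eta)]=\sum_A(1-\eta)^{|A|}\,\E u_A^2.
\end{equation}
For the symmetric function $f(G_m)$ put $V_\ell=\binom m\ell\E f_{[\ell]}^2$. Then $\Var f(G_m)=\sum_{\ell\ge1}V_\ell$. Each $f_{[\ell]}$ is invariant under permutations of the vertices, so $V_1=0$. Define
\[
D_e(G)=f(G)-f(G+e),\qquad D_{e,e'}(G)=D_{e'}(G)-D_{e'}(G+e).
\]
We have $0\le D_e(G)\le k$, and $D_e(G)=0$ unless $e$ hits every maximum independent set of $G$. The quantity $D_{e,e'}$ is symmetric in $e$ and $e'$. In this section $e,e'$ are independent uniform $k$-sets.

\subsection{Case 1: $\ell>1/\eta_0$}
Let $G=G_{m-1}$. Apply~\eqref{noise} to $D_e-\E_eD_e$ and average over $e$. Since $D_e\ge0$,
\[
\sum_\ell\ell(1-\eta)^{\ell-1}V_\ell
=m\,\E\operatorname{Cov}_e\bigl(D_e(G),D_e(G^\eta)\bigr)\le m\,\E[D_e(G)D_e(G^\eta)].
\]
If both hypergraphs are typical and $|S(G)\cap S(G^\eta)|\le\kappa s$, the average over $e$ is $O(q\kappa^{j+1})$ by~\eqref{far}. For larger overlaps, exchangeability lets us assume $\alpha(G^\eta)\ge\alpha(G)$ at the cost of a factor $2$. We then apply Lemma~\ref{lm:chaos} with $\psi=\E_eD_e$. So for $\eta\le\eta_0$ the right-hand side is
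\[
O\bigl(me^{-c\eta mq}\,\E D_e(G)+mq\kappa^{j+1}\bigr).
\]
Integration over $0\le\eta\le\eta_0$ gives
\begin{equation}\label{high}
\frac12\sum_{\ell>1/\eta_0}V_\ell\le\sum_\ell\bigl(1-(1-\eta_0)^\ell\bigr)V_\ell
=O\left(\frac{\E D_e(G)}q+\kappa^{j+1}\log^2n\right).
\end{equation}
The last term is $o(1)$ if $\kappa\le\log^{-2}n$, and $O(\Psi)$ otherwise.

\subsection{Case 2: $2\le\ell\le1/\eta_0$}
Let $\mathcal M$ be the event that $e_1,\dots,e_\ell$ are pairwise disjoint. By symmetry, $f_{[\ell]}$ equals a constant $\gamma$ on $\mathcal M$. Fix disjoint $e_1,\dots,e_{\ell-1}$. Since $\ell\le1/\eta_0=o(n)$, the edge $e_\ell$ avoids them with probability $\theta\ge1/2$. As $f_{[\ell]}$ has mean zero in $e_\ell$, the Cauchy--Schwarz inequality gives
\[
\gamma^2\theta^2\le(1-\theta)\,\E_{e_\ell}\bigl[f_{[\ell]}^2\ind_{\mathcal M^c}\bigr].
\]
Hence $\E[f_{[\ell]}^2\ind_{\mathcal M}]\le\E[f_{[\ell]}^2\ind_{\mathcal M^c}]$, and
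\begin{equation}\label{adjacent}
\E f_{[\ell]}^2\le2\binom\ell2\E\bigl[f_{[\ell]}^2\ind\{e_1\cap e_2\ne\emptyset\}\bigr].
\end{equation}

Now let $G=G_{m-2}$ and $G'=G^{\eta_0}$, and put $\|u\|_*^2=\E[u(G)u(G')]$. By~\eqref{noise} this defines a norm. By its definition, $|u|\le u'$ implies $\|u\|_*\le\|u'\|_*$. With $e_1=e$ and $e_2=e'$ we have
\[
\overline D_{e,e'}:=(I-\E_e)(I-\E_{e'})D_{e,e'}=\sum_{A\supseteq\{1,2\}}f_A.
\]
Use~\eqref{noise}, \eqref{adjacent}, the identity $\binom m\ell\binom\ell2=\binom m2\binom{m-2}{\ell-2}$, and $(1-\eta_0)^{\ell-2}\ge1/3$. They give
\[
\sum_{2\le\ell\le1/\eta_0}V_\ell\le3m^2\,\E_{e,e'}\bigl[\ind\{e\cap e'\ne\emptyset\}\,\|\overline D_{e,e'}\|_*^2\bigr].
\]
Expand $\overline D_{e,e'}$ into four terms, and apply convexity of the squared norm to the three averaged ones. A uniform edge meets a given edge with probability $O(1/n)$. So, with $\lambda(e,e')=\ind\{e\cap e'\ne\emptyset\}+1/n$,
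\begin{equation}\label{low}
\sum_{2\le\ell\le1/\eta_0}V_\ell=O\Bigl(m^2\,\E_{e,e'}\bigl[\lambda(e,e')\|D_{e,e'}\|_*^2\bigr]\Bigr).
\end{equation}

Define
\begin{align*}
u_{e,e'}(G)&=\ind\{e\in K(S(G)),\ e'\in K(S(G+e))\},\\
u'_{e,e'}(G)&=\ind\{e,e'\in K(S(G))\}.
\end{align*}
If neither edge hits $S(G)$, then $D_{e,e'}=0$. If only $e$ does, then $D_{e,e'}=-D_{e'}(G+e)$. Therefore
\begin{equation}\label{dominate}
|D_{e,e'}|\le k\,(u_{e,e'}+u_{e',e}+u'_{e,e'}).
\end{equation}
By the two properties of the norm and symmetry, it suffices to bound the right-hand side of~\eqref{low} with $u_{e,e'}$ or $u'_{e,e'}$ in place of $D_{e,e'}$.

By Lemma~\ref{lm:chaos}, w.o.p.\ each of the pairs $S(G),S(G')$ and $S(G+e),S(G'+e)$ has intersection at most $\kappa s$. For the second pair, apply the lemma to $G_{m-1}$ and condition on its last edge being retained. Also, w.o.p.\ all four sets have size at most $2s$.

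By~\eqref{far}, $e$ hits both sets of the first pair with probability $O((x\kappa)^{j+1})$. Now fix $e$. If $e'$ contains a vertex $v\in e$ and hits both sets of either pair, then $e'\setminus\{v\}$ has at least $j$ vertices in each. So, again by~\eqref{far}, the $\lambda$-weighted probability that $e'$ hits both sets is $O((x\kappa)^j/n)$. Thus~\eqref{low} is
\[
O\bigl(m^2(x\kappa)^{2j+1}/n\bigr)+n^{-\omega(1)}=O(\Psi).
\]
Together with~\eqref{high}, this proves the first assertion of Theorem~\ref{th:var}. The second follows because $\E D_e(G_{m-1})\le kq_{2s}+n^{-\omega(1)}=O(q)$. \qed

\section{Times between drops: proof of Theorem~\ref{th:spacing}}\label{sc:spacing}
\subsection{Upper bound}
We may take $\ell=\lceil(1+\eps)g\rceil$. We bound the number of essentially different maximum sets by trying to extend them by a new vertex. This device is used for graphs in~\cite[Section 4.3]{CG}.

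Fix a vertex $v$. By symmetry, $v$ lies in every maximum independent set of $G_m$ with probability at most $\E\alpha(G_m)/n\le2x$. The same holds for $G_{m+\ell}$. Let $G^-$ be the hypergraph on $[n]\setminus\{v\}$ formed by the edges of $G_m$ that avoid $v$. A.a.s.\ $\deg v\sim km/n$ and $G^-$ is typical for its own parameters, which are asymptotic to ours. Fix such a $G^-$.

Take a maximal family $S_1,\dots,S_Y$ of maximum independent sets of $G^-$ with pairwise intersections at most $2\kappa s$. Let $C_1,\dots,C_Y$ be their cores. By the gap property and Lemma~\ref{lm:rigid}(a), every maximum independent set of $G^-$ contains some $C_i$.

The set $S_i\cup\{v\}$ is independent in $G_m$ exactly when every edge at $v$ has fewer than $j$ vertices in $S_i$. By~\eqref{asym}, $\frac{km}n\binom{k-1}jx^j\sim(j+1)L$, so this has probability $x^{j+1+o(1)}$. By~\eqref{far}, two such events occur together with probability $x^{2j+2+o(1)}$.

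Suppose that $Y\ge Y_1:=\lceil x^{-j-\eps/2}\rceil$. The second moment method, applied to $Y_1$ of the sets, shows that one of them extends with probability at least $x^{1-\eps/2+o(1)}$. In that case $v$ lies in every maximum independent set of $G_m$. Comparing with the bound $2x$, we see that a.a.s.\ $Y<Y_1$.

The probability that some $C_i$ is hit by none of the next $\ell$ edges is then at most
\[
Y_1e^{-(1-o(1))q\ell}=x^{\eps j-\eps/2-o(1)}\to0.
\]
So a.a.s.\ every independent set of $G_{m+\ell}$ avoiding $v$ is smaller than $\alpha(G^-)$. Since a.a.s.\ some maximum set avoids $v$, we get $\alpha(G_{m+\ell})<\alpha(G^-)$. Finally, $\alpha(G^-)\le\alpha(G_m)$ unless an edge at $v$ hits $S_1$. This has probability $O(qm/n)=O(xL)=o(1)$. Part (a) follows. \qed

\subsection{Lower bound}
Put $Y_0=\lceil x^{-j+\eps/2}\rceil$. Call $G$ \emph{split} if it has two maximum independent sets with intersection at most $\kappa s$. Call it \emph{rich} if it has $Y_0$ independent sets of size $\alpha(G)-1$ with pairwise intersections at most $\kappa s$. If $G$ is typical and not split, then by Lemma~\ref{lm:rigid}(a) all its maximum independent sets contain the core of $S(G)$.

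\begin{lemma}\label{lm:switch}
The probability $P_0$ that $G_m$ is typical, not split and not rich is at most $x^{\eps/2-o(1)}$.
\end{lemma}
\begin{proof}
For a hypergraph $G'$ and a vertex $v$, consider the largest independent sets among those avoiding $v$. Call one of them a \emph{leader} if it precedes every other one that meets it in more than $\kappa s$ vertices. Distinct leaders have intersection at most $\kappa s$.

Let $G$ be as in the lemma, and let $S=S(G)$ have core $C$. Choose $v\in C$, and put $T=S\setminus\{v\}$ and $b=\lceil(j+1)L\rceil$. Insert into the sequence $G$, at any positions, $b$ edges that contain $v$ and exactly $j$ vertices of $T$. Call the result $G'$.

The set $T$ is independent in $G'$, and $G$ has no larger independent set avoiding $v$. So the leaders of $(G',v)$ have size $\alpha(G)-1$. There are fewer than $Y_0$ of them, because $G$ is not rich.

We claim that $T$ is a leader. Let $T'\ne T$ be an independent set of $G'$ of the same size, with $v\notin T'$ and $|T\cap T'|>\kappa s$. By the gap property and Lemma~\ref{lm:rigid}(b), $T'\cup\{v\}$ is a maximum independent set of $G$. So $S$ precedes $T'\cup\{v\}$, and $T$ precedes $T'$, as claimed.

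The triple $(G',v,T)$ determines $G$ and the insertion, since the inserted edges are exactly those of $G'$ that hit $T\cup\{v\}$. There are at most $N^{m+b}nY_0$ such triples. By~\eqref{ratio}, each inserted edge has $(1+o(1))bN/m$ choices. Hence
\[
P_0N^m\cdot\frac s2\binom{m+b}b\left(\frac{(1-o(1))bN}m\right)^b\le N^{m+b}nY_0.
\]
Since $\binom{m+b}b\ge m^b/b!$ and $b^b/b!=x^{-j-1+o(1)}$, we obtain $P_0\le Y_0x^{j-o(1)}$.
\end{proof}

Let $\ell\sim(1-\eps)g$. Let $\mathcal E_m$ be the event that $\alpha(G_{m+1})<\alpha(G_m)$ and $\alpha(G_{m+\ell})\le\alpha(G_m)-2$. We claim that
\begin{equation}\label{double}
\PP(\mathcal E_m)=o(1/g)=o(q/L).
\end{equation}
We may assume that $G_m$ is typical. If it is split, the next edge lowers $\alpha$ with probability $O(q\kappa^{j+1})$ by~\eqref{far}. The case where it is neither split nor rich contributes $O(qP_0)$. Both bounds are $o(q/L)$.

Now fix a rich $G_m$, and let $Z$ count those of its $Y_0$ sets that are still independent in $G_{m+\ell}$. Then $\E Z=Y_0x^{(1-\eps)j+o(1)}\ge x^{-\eps/2+o(1)}$. By~\eqref{far}, the probability that two of the sets both survive exceeds the product of their survival probabilities by a factor at most $(1+O(q\kappa^{j+1}))^\ell=1+O(L\kappa^2)$. Chebyshev's inequality gives $\PP(Z=0)=o(L^{-2})$.

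Let $J$ be the number of the $\ell$ new edges that hit $S(G_m)$. Then $\E J^2=O(L^2)$. The new edges are exchangeable, so, conditionally on $G_m$,
\[
\PP(\mathcal E_m)\le\PP\bigl(e_{m+1}\in K(S(G_m)),\,Z=0\bigr)=\frac{\E[J\ind\{Z=0\}]}\ell=o(1/\ell)
\]
by the Cauchy--Schwarz inequality. This proves~\eqref{double}.

For part (b) we may take $\ell=\lfloor(1-\eps)g\rfloor$. Each drop of $\alpha$ has size at most $k$, so
\[
\bigl(\alpha(G_m)-\alpha(G_{m+\ell})-1\bigr)_+\le k\sum_{m\le m'<m+\ell}\ind_{\mathcal E_{m'}}.
\]
By~\eqref{double}, which holds uniformly in $m'$, the expectation tends to $0$. \qed

\section{Two-point concentration in the dense range}\label{sc:dense}
Here the classical argument of~\cite{BE,DS} suffices.

\begin{lemma}\label{lm:dense}
For real $m\ge n^{1+5j/6}$, $\alpha(\Pi_m)$ is concentrated on two values.
\end{lemma}
\begin{proof}
Let $t\ge j$ be the largest integer with $\mu_t\ge\log n$. Then $mq_t\le\log\binom nt\le t\log n$, so $t\le n^{1/6+o(1)}$. Also $mq_{t+1}\ge(5/6-o(1))(t+1)\log n$. By~\eqref{qt},
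\[
m(q_{t+2}-q_{t+1})\sim\frac{j+1}{t+1-j}\,mq_{t+1}\ge(5/3-o(1))\log n.
\]
Thus $\mu_{t+2}\le n^{-2/3+o(1)}\mu_{t+1}\to0$, and a.a.s.\ $\alpha\le t+1$.

The bound $\alpha\ge t$ is trivial for $t=j$. For $t>j$ it suffices to show that $\sum_iw_i\le1+o(1)$. Since $mq_t\,t/n\to0$, \eqref{joint} bounds the exponential factor in~\eqref{wi} by $(1+o(1))\binom nt^{y^2}$. So $w_0\le1+o(1)$, while $w_t=1/\mu_t\to0$. For $1\le i\le t/2$ we have $w_i=O((t^2n^{-1/2})^i)$. For $t/2<i<t$,
\[
w_i=O\bigl((tn)^r(n/t)^{-r(1+y)}\bigr)=O\bigl((t^{5/2}n^{-1/2})^r\bigr).
\]
Both geometric sums tend to $0$.
\end{proof}

\section{The binomial model: proofs of Theorems~\ref{th:main} and~\ref{th:limit}}\label{sc:binomial}
It suffices to argue along subsequences. The case $p=1$ is trivial. Put $\bar m=-N\log(1-p)$. If $\bar m\ge n^{1+5j/6}$, then $p=\omega(p_*)$ and Lemma~\ref{lm:dense} applies.

Otherwise $m=\lceil\bar m\rceil\sim dn$ satisfies~\eqref{range}. We study $\alpha(G_M)$, where $M$ is Poisson with mean $\bar m$. By~\eqref{asym},
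\[
\sigma\sim\frac s{j\sqrt m}\sim\frac{\sqrt m}g,\qquad \sigma^2=\Theta(sx^{j+1}/L).
\]
Also
\begin{equation}\label{psi}
\Psi=O\bigl(sL^2x^{(1-\delta)(2j+1)}\bigr)+o(1).
\end{equation}
As $(1-\delta)(2j+1)\ge j+5/4$, we always have $\Psi=o(1+\sigma^2)$. If $m\ge cn^{\frac{3j+2}{2j+2}+\eps}$, then $x\le n^{-\frac1{2j+2}-\frac\eps j+o(1)}$. In this case~\eqref{psi} gives $\Psi\to0$ once $\delta$ is small in terms of $\eps$.

\subsection{The central limit theorem}
Let $\sigma\to\infty$, and put $A(m')=\E\alpha(G_{m'})$. Consider the window $|m'-m|\le m^{2/3}$. By Theorem~\ref{th:spacing}, for each fixed $\eps$ the function $A$ decreases there by at least $1-o(1)$ over $\lceil(1+\eps)g\rceil$ steps, and by at most $1+o(1)$ over $\lfloor(1-\eps)g\rfloor$ steps. Summing over consecutive blocks and letting $\eps\to0$ slowly gives, uniformly in the window,
\[
A(m')=A(m)-(1+o(1))\frac{m'-m}g+O(1).
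\]
By Theorem~\ref{th:var}, $\Var\alpha(G_{m'})=o(\sigma^2)$ there. Since $M$ lies in the window w.o.p.,
\[
\E\left(\alpha(G_M)-A(m)+\frac{M-m}g\right)^2=o(\sigma^2).
\]
Theorem~\ref{th:limit}(i) follows from the central limit theorem for $M$.

\subsection{The case $\Psi\to0$}
We omit integer parts, as $g\to\infty$. Let $\tau_t$ be the first $m'$ with $\alpha(G_{m'})<t$, and put $F_t(m')=\PP(\tau_t>m')$. Let $m_t$ be the least $m'$ with $F_t(m')\le1/2$. Apply Theorem~\ref{th:var} with $\phi$ the indicator of $[t,\infty)$. For $m'\sim m$ and any $t$,
\[
F_t(m')\bigl(1-F_t(m')\bigr)\le O\left(\frac{F_t(m'-1)-F_t(m')}q\right)+o(1).
\]
So $F_t$ decreases by $\Omega(q)$ per step while it is bounded away from $0$ and $1$. Since $qg\to\infty$, for each fixed $\eps>0$ and $m'\sim m$ we get
\begin{equation}\label{sharp}
\begin{split}
F_t(m')\le\tfrac12\ &\Longrightarrow\ F_t(m'+\eps g)\to0,\\
F_t(m')>\tfrac12\ &\Longrightarrow\ F_t(m'-\eps g)\to1.
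\end{split}
\end{equation}
In particular, $(\tau_t-m_t)/g\to0$ in probability whenever $m_t\sim m$.

Suppose that $[m_{t+1},m_t]$ contains a point asymptotic to $m$. We claim that its length is $(1+o(1))g$. If the length exceeds $(1+4\eps)g$, then~\eqref{sharp} gives two times near that point, $(1+\eps)g$ apart, at both of which $\alpha=t$ a.a.s. This contradicts Theorem~\ref{th:spacing}(a). If the length is below $(1-4\eps)g$, then a.a.s.\ $\alpha$ drops by at least $2$ between the times $m_{t+1}-\eps g$ and $m_t+\eps g$. This contradicts Theorem~\ref{th:spacing}(b).

Choose $t_0$ with $m_{t_0+1}\le m<m_{t_0}$, and put $a=t_0+(m_{t_0}-m)/g$. Summing the lengths, we obtain, uniformly for $|t-a|=O(1+\sigma)$,
\begin{equation}\label{medians}
m_t-m_{t+1}\sim g,\qquad m_t=m+(a-t)g+o(g+\sqrt m).
\end{equation}

Suppose that $\sigma\to0$. Then $\Psi\to0$, and $(M-m)/g\to0$ in probability. For the integer $t$ nearest to $a$, a.a.s.\ $\tau_{t+1}\le M<\tau_{t-1}$, which means that $\alpha(G_M)\in\{t-1,t\}$. This proves the first assertion of Theorem~\ref{th:main}.

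Under the assumptions of Theorem~\ref{th:limit}(ii) we have $\Psi\to0$ and $\sigma=\Omega(1)$. The variable $M$ is independent of the times $\tau_t$. So~\eqref{sharp}, \eqref{medians} and the local limit theorem for the Poisson law give
\[
\PP(\alpha(G_M)=t)=\PP(\tau_{t+1}\le M<\tau_t)\ge(1-o(1))\,\PP(a-t-1\le\sigma\xi<a-t),
\]
uniformly for $|t-a|=O(\sigma)$. The last probability equals $\PP(\lfloor a+\sigma\xi\rfloor=t)$. These values of $t$ carry all but an arbitrarily small part of the law of $\lfloor a+\sigma\xi\rfloor$, so Theorem~\ref{th:limit}(ii) follows.

Finally, if $p/p_*\not\to\infty$, then along a subsequence either $p=o(p_*)$ or $p=\Theta(p_*)$. In both cases Theorem~\ref{th:limit} excludes concentration on a bounded number of values. This completes the proof of Theorem~\ref{th:main}. \qed

\section{The uniform model: proof of Theorem~\ref{th:uniform}}\label{sc:uniform}
\subsection{Concentration}
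First let $m\ge n^{1+5j/6}$. The integer $m$ is a median of $\mathrm{Bin}(N,m/N)$. By monotonicity, each tail probability of $\alpha(H(n,k,m))$ is at most twice that of $\alpha(H(n,k,m/N))$. So Theorem~\ref{th:main} gives the result.

In the sparse range, let $M$ now be the first time at which the process has $m$ distinct edges. These edges form $H(n,k,m)$. As a sum of independent geometric variables, $M$ has mean $(1+o(1))m$ and standard deviation $O(m/\sqrt N)=O(m/n)=o(1/q)$. Near its mean, each step changes $\alpha$ with probability $O(q)$. Hence a.a.s.\ $\alpha(G_M)=\alpha(G_{\lceil\E M\rceil})$, and it suffices to prove both parts for $G_m$.

In part (i) we have $\Psi\to0$. By~\eqref{sharp} and~\eqref{medians}, a.a.s.\ $\alpha(G_m)\in\{t-1,t\}$ for the integer $t$ nearest to $a$.

\subsection{Absence of concentration}
In part (ii), \eqref{asym} gives $nx^{2j+2}\to\infty$. Suppose that a.a.s.\ $t\le\alpha(G_m)<t+w$ for a constant $w$. Take $\phi(i)=\min(w,(i-t+1)_+)$, and use the notation of Section~\ref{sc:var}. By Theorem~\ref{th:spacing}(a), there is $m'\in[m,m+2g]$ such that $G=G_{m'}$ satisfies $\E D_e(G)\ge1/(3g)=\Omega(q/L)$. We now use the parameters belonging to $m'$.

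Let $G$ be typical and not split, and let $S=S(G)$ have core $C$. Call $e$ \emph{clean} if $|e\cap S|=|e\cap C|=j+1$. A clean edge lowers $\alpha$ by exactly $1$. Call the other $k$-sets hitting $S$ \emph{exceptional}. If $G$ is typical and split, fix maximum independent sets $S,T$ with $|S\cap T|\le\kappa s$, and call a $k$-set exceptional if it hits both.

By (C1) and~\eqref{far}, exceptional $k$-sets have measure $O(q/L^2)$ in both cases. Put
\[
\theta=\E\bigl[(\phi(\alpha(G))-\phi(\alpha(G)-1))\ind\{G\text{ is typical and not split}\}\bigr].
\]
Then $\E D_e(G)=O(\theta q+q/L^2)$, so $\theta=\Omega(1/L)$.

Let $(e,e')$ be a uniform pair of $k$-sets with exactly one common vertex $v$, and put $Q=x^{2j+1}$. We estimate $\chi=\E D_{e,e'}(G)$. Given a typical $G$, $e$ and $v$, we have $D_{e,e'}\ne0$ with probability $O(x^j)$, since $e'$ must hit $S(G)$ or $S(G+e)$. So pairs with an exceptional edge contribute $O(Q/L^2)$. For the remaining pairs there are two cases.
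\begin{itemize}
\item If $G$ is split, then $D_{e,e'}\ne0$ requires one edge to hit $S$ and the other to hit $T$. This has probability $O(\kappa Q)$ with $v\in S\cap T$, and $O(xQ)$ with $v\notin S\cap T$.
\item If $G$ is not split, then $D_{e,e'}=0$ unless both edges are clean. Indeed, if $e$ is clean and $e'$ does not hit $S$, then $\alpha(G+e')=\alpha(G)$ and $\alpha(G+e+e')=\alpha(G+e)$. Both edges are clean with $v\notin S$ with probability $O(xQ)$. Both are clean with $v\in S$ with probability $\Theta(Q)$. Then $S\setminus\{v\}$ is independent in $G+e+e'$, so $D_{e,e'}=\phi(\alpha(G))-\phi(\alpha(G)-1)$.
\end{itemize}
Therefore $\chi\ge c\theta Q-O(Q/L^2)=\Omega(Q/L)$.

For independent uniform $e,e'$, \eqref{dominate} gives $|\E D_{e,e'}(G)|=O(q^2)=o(Q/L)$. By symmetry, averaging $\E_GD_{e,e'}$ over just one of the two edges gives this same mean. So the component $f_{\{1,2\}}$ of $f(G_{m'+2})$ equals $\chi-o(Q/L)$ on the event $|e_1\cap e_2|=1$, which has probability $\Theta(1/n)$. Consequently
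\[
w^2\ge\Var f(G_{m'+2})\ge V_2=\Omega\left(\frac{m^2Q^2}{nL^2}\right)=\Omega(nx^{2j+2})\to\infty,
\]
a contradiction. \qed

\section{Conclusion}
Three questions remain outside this work. Theorem~\ref{th:uniform} fixes the exponent of the threshold in the uniform model, but leaves a gap between the factors $\log n$ and $n^\eps$. In the sparse range our two values are defined through the medians $m_t$, and a closed formula for them would be of interest. Finally, our estimates need $L\to\infty$, so they do not cover $p=O(n^{1-k})$.

\begin{thebibliography}{99}
\bibitem{BH1} T.~Bohman, J.~Hofstad, Two-point concentration of the independence number of the random graph, \emph{Forum Math. Sigma} 12 (2024), e24.
\bibitem{BH2} T.~Bohman, J.~Hofstad, A note on two-point concentration of the independence number of $G_{n,m}$, preprint, 2024.
\bibitem{BE} B.~Bollob\'as, P.~Erd\H{o}s, Cliques in random graphs, \emph{Math. Proc. Cambridge Philos. Soc.} 80 (1976), 419--427.
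\bibitem{Cha} S.~Chatterjee, \emph{Superconcentration and Related Topics}, Springer, 2014.
\bibitem{CG} Y.~Chen, X.~Guo, Recovery of planted independent sets and pointwise anti-concentration of the independence number, arXiv:2612.44343.
\bibitem{CE} A.~Coja-Oghlan, C.~Efthymiou, On independent sets in random graphs, \emph{Random Structures Algorithms} 47 (2015), 436--486.
\bibitem{DS} I.~O.~Denisov, D.~A.~Shabanov, On the concentration of the independence numbers of random hypergraphs, \emph{Discrete Math. Appl.} 33 (2023), 7--18.
\bibitem{DSS} J.~Ding, A.~Sly, N.~Sun, Maximum independent sets on random regular graphs, \emph{Acta Math.} 217 (2016), 263--340.
\bibitem{Fre} D.~Freedman, On tail probabilities for martingales, \emph{Ann. Probab.} 3 (1975), 100--118.
\bibitem{Fri} A.~Frieze, On the independence number of random graphs, \emph{Discrete Math.} 81 (1990), 171--175.
\bibitem{GS} D.~Gamarnik, M.~Sudan, Limits of local algorithms over sparse random graphs, \emph{Ann. Probab.} 45 (2017), 2353--2376.
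\bibitem{Jan} S.~Janson, Orthogonal decompositions and functional limit theorems for random graph statistics, \emph{Mem. Amer. Math. Soc.} 111 (1994), no.~534.
\bibitem{KS} M.~Krivelevich, B.~Sudakov, The chromatic numbers of random hypergraphs, \emph{Random Structures Algorithms} 12 (1998), 381--403.
\bibitem{Mat} D.~Matula, The largest clique size in a random graph, technical report, Southern Methodist University, 1976.
\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{Vak} S.~Vakhrushev, Concentration of the hypergraph's weak independence number, \emph{Discrete Math.} 350 (2027), 115465; arXiv:2510.15117.
\end{thebibliography}

\end{document}
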